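\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ld}{\lambda^{\downarrow}}
\newcommand{\hS}{\widehat S}

\begin{document}
\title[Quantum rearrangement: three states but not four]{Rearrangement of maximal quantum $f$-divergences on unitary orbits: three states but not four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By Lorentz's rearrangement inequality, an $f$-divergence of any number of probability vectors is smallest when the vectors are ordered in the same way, provided that $f$ is submodular. For two quantum states and an operator convex function, Nguyen, Nguyen and Le obtained the corresponding minimum of the maximal $f$-divergence over unitary orbits. We determine for how many quantum states the rearrangement principle remains true.

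For three states in any finite dimension and every convex, homogeneous, submodular $f$, we prove that the maximal $f$-divergence is minimized by commuting states with equally ordered spectra. In dimension at least three, submodularity is also necessary. For qubits the minimum formula holds for any number of states. On the other hand, there are submodular $f$ for which it fails with four states in dimension six, and with six states in dimension three. In these examples no commuting tuple is a minimizer. Thus the principle holds in all dimensions exactly when there are at most three states, and for all numbers of states exactly when the dimension is at most two.

The three-state theorem follows from a three-function version of the Crandall--Tartar lemma. The four-state counterexample comes from a violation of Ingleton's inequality.
\end{abstract}
\maketitle

\section{Introduction}

The spectra of a family of quantum states limit how close the states can be to one another. To find this limit for a given divergence, one minimizes the divergence over the unitary orbits of the states. For two states the problem has been solved for the fidelity and the relative entropy \cite{ZF} and for many other functionals; see \cite{LPW,NNL} and the references there, and \cite{Yue} for a related matrix rearrangement inequality. The recurring answer is that a commuting pair with equally ordered eigenvalues is optimal.

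The classical counterpart of this answer is not restricted to pairs. For a convex, positively homogeneous function $f$ of $m$ variables, the $f$-divergence of $p_1,\dots,p_m\in\R_+^N$ is \cite{GN}
\[
S_f(p_1,\dots,p_m)=\sum_{\nu=1}^N f\bigl(p_1(\nu),\dots,p_m(\nu)\bigr).
\]
If $f$ is submodular, then Lorentz's inequality \cite{Lor} gives, for every $m$,
\begin{equation}\label{eq:lorentz}
S_f(p_1,\dots,p_m)\ge S_f(p_1^\downarrow,\dots,p_m^\downarrow),
\end{equation}
where $p^\downarrow$ is the decreasing rearrangement of $p$.

We use Matsumoto's method \cite{Mat} to extend $S_f$ to matrices; see \cite{MBV} for the general theory of quantum divergences of several states. A \emph{reverse test} of positive semidefinite matrices $A_1,\dots,A_m$ consists of finitely many density matrices $\gamma_1,\dots,\gamma_N$ and vectors $p_1,\dots,p_m\in\R_+^N$ such that $A_i=\sum_\nu p_i(\nu)\gamma_\nu$ for all $i$. The \emph{maximal $f$-divergence} is
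\begin{equation}\label{eq:def}
\hS_f(A_1,\dots,A_m)=\inf S_f(p_1,\dots,p_m),
\end{equation}
with the infimum over all reverse tests. If $m=2$ and $f(x,y)=y\,h(x/y)$ with $h$ operator convex, then for positive definite states \eqref{eq:def} equals $\Tr\sigma h(\sigma^{-1/2}\rho\sigma^{-1/2})$ \cite{Mat}.

Nguyen, Nguyen and Le \cite{NNL} studied this last quantity. Their minimum formula is an instance, with $m=2$, of the identity
\begin{equation}\label{eq:main}
\min_{U_1,\dots,U_m\in\mathbb U_n}\hS_f(U_1^*\rho_1U_1,\dots,U_m^*\rho_mU_m)
=S_f\bigl(\ld(\rho_1),\dots,\ld(\rho_m)\bigr).
\end{equation}
Here $\ld(\rho)$ lists the eigenvalues of $\rho$ in decreasing order. Their strategy is to reduce to commuting states and then apply rearrangement for supermodular and submodular functions. By \eqref{eq:lorentz}, the second step is available for any number of states. This raises the question whether \eqref{eq:main} holds for every submodular $f$, or whether noncommuting states can do better than all commuting ones with the same spectra.

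We show that the answer changes between three and four states.
\begin{itemize}
\item If $m\le3$, then \eqref{eq:main} holds for every submodular $f$ and every $n$. For $n\ge3$ it holds for no other $f$ (Theorem \ref{thm:three}).
\item If $n=2$, then \eqref{eq:main} holds for every submodular $f$ and every $m$ (Theorem \ref{thm:qubit}).
\item If $m\ge4$ and $n\ge6$, or if $m\ge6$ and $n\ge3$, then \eqref{eq:main} fails for some submodular $f$ (Theorem \ref{thm:fail}).
\end{itemize}
These results leave undecided only the six pairs with $m\in\{4,5\}$ and $n\in\{3,4,5\}$. In matrix terms, the first result is the inequality
\[
\sum_{j=1}^n f\Bigl(\ld_j\bigl(\textstyle\sum_\nu a_\nu Y_\nu\bigr),\ld_j\bigl(\sum_\nu b_\nu Y_\nu\bigr),\ld_j\bigl(\sum_\nu c_\nu Y_\nu\bigr)\Bigr)
\le\displaystyle\sum_\nu f(a_\nu,b_\nu,c_\nu)\Tr Y_\nu
\]
for positive semidefinite $Y_\nu$ and nonnegative coefficients.

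For three states we do not analyse stationary points. We use only that the map $p\mapsto\ld(\sum_\nu p(\nu)\gamma_\nu)$ is homogeneous and preserves order and sums. Crandall and Tartar \cite{CT} showed that maps preserving order and sums contract the $\ell^1$ distance between two vectors. We prove that the homogeneous ones decrease every submodular divergence of three vectors. The proof represents a submodular function on a product of three chains as a minimum over auxiliary variables. Such representations are familiar from the theory of graph cuts. For Boolean variables, Billionnet and Minoux \cite{BM} found one for every cubic submodular function. \v Zivn\'y, Cohen and Jeavons \cite{ZCJ} showed that none need exist for four variables, by means of a specially constructed map of $\{0,1\}^5$.

The last result suggested where to look for a counterexample, but it concerns an abstract map and says nothing about eigenvalues. To obtain matrices, we take a submodular function that violates Ingleton's inequality \cite{Ing} and eliminate five eigenvalues in turn by Schur complements. The qubit proof borrows the weights of the Kochen--Specker hidden variable model \cite{KS}. The example in dimension three is modelled on the failure of bijective symmetric exchange for spanning trees of $K_4$ \cite{Bru}.

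Section \ref{sec:pre} fixes the terminology. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:concl} discusses their scope.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The symbols $\mathbb P_n$, $\mathbb D_n$ and $\mathbb U_n$ stand for the positive semidefinite, density and unitary $n\times n$ matrices. We put $\R_+=[0,\infty)$ and $\one=(1,\dots,1)$. Vectors are ordered coordinatewise, with maximum $x\vee y$ and minimum $x\wedge y$. Weyl's monotonicity theorem \cite[Corollary III.2.3]{Bh} says that $A\le B$ implies $\ld(A)\le\ld(B)$.

For a tuple $A=(A_1,\dots,A_m)$ in $\mathbb P_n$ we abbreviate
\[
S_f^\downarrow(A)=S_f\bigl(\ld(A_1),\dots,\ld(A_m)\bigr).
\]
The tuple is \emph{aligned} if, in some orthonormal basis, every $A_i$ is diagonal with decreasing entries.

\subsection{Submodular generators}
\begin{definition}
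A \emph{generator} is a lower semicontinuous convex function $f:\R_+^m\to(-\infty,+\infty]$ that is finite on $(0,\infty)^m$ and satisfies $f(0)=0$ and $f(tx)=tf(x)$ for $t>0$. It is \emph{submodular} if
\begin{equation}\label{eq:sub}
f(x\vee y)+f(x\wedge y)\le f(x)+f(y),\qquad x,y\in(0,\infty)^m.
\end{equation}
\end{definition}

A generator is subadditive, and it is continuous on $(0,\infty)^m$. Subadditivity and lower semicontinuity give
\begin{equation}\label{eq:bdry}
f(x)=\lim_{\varepsilon\downarrow0}f(x+\varepsilon\one),\qquad x\in\R_+^m,
\end{equation}
so \eqref{eq:sub} extends to $\R_+^m$.

Every generator of two variables is submodular. Indeed, if $x,y\in(0,\infty)^2$ are incomparable, then they are linearly independent, and $x\vee y$ and $x\wedge y$ are nonnegative combinations of them with sum $x+y$. Examples in more variables include $\max_ix_i$, $-\min_ix_i$, the $\ell^p$ norms, and $-\prod_ix_i^{w_i}$ for a probability vector $w$.

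If the $A_i$ are diagonal, then $\hS_f(A)$ is the classical divergence of their diagonals. One inequality follows by taking the $\gamma_\nu$ to be the coordinate projections. The other follows by taking diagonal entries in an arbitrary reverse test and using subadditivity. In particular $\hS_f=S_f^\downarrow$ on aligned tuples. Hence \eqref{eq:main} holds for all states in $\mathbb D_n$ if and only if
\begin{equation}\label{eq:ineq}
\hS_f(\rho)\ge S_f^\downarrow(\rho)\qquad\text{for all }\rho\in\mathbb D_n^m.
\end{equation}
For submodular $f$, all commuting tuples satisfy this inequality, by \eqref{eq:lorentz}.

\subsection{Lov\'asz extensions}
Let $g$ be a function on the subsets of $\{1,\dots,m\}$ with $g(\emptyset)=0$ and $g(S\cup T)+g(S\cap T)\le g(S)+g(T)$. Its Lov\'asz extension
\[
f_g(x)=\int_0^\infty g(\{i:x_i>t\})\,dt
\]
is piecewise linear, homogeneous and submodular. It is also convex \cite{Lov}, so it is a submodular generator. For $Y_S\in\mathbb P_n$,
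\begin{equation}\label{eq:cover}
A_i=\sum_{S\ni i}Y_S\ \text{ for all }i
\quad\Longrightarrow\quad
\hS_{f_g}(A)\le\sum_Sg(S)\Tr Y_S.
\end{equation}
To see this, use the reverse test indexed by the nonzero $Y_S$, with $\gamma_S=Y_S/\Tr Y_S$, and with $p_i(S)$ equal to $\Tr Y_S$ if $i\in S$ and to $0$ otherwise.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:three}
Let $f$ be a generator of $m\le3$ variables. If $f$ is submodular, then \eqref{eq:main} holds for every $n$ and all $\rho_1,\dots,\rho_m\in\mathbb D_n$, and the minimum is attained at the aligned tuples. Conversely, if \eqref{eq:main} holds for all states in one dimension $n\ge3$, then $f$ is submodular.
\end{theorem}

\begin{theorem}\label{thm:qubit}
Let $f$ be a submodular generator of any number $m$ of variables. Then \eqref{eq:main} holds for all $\rho_1,\dots,\rho_m\in\mathbb D_2$.
\end{theorem}

\begin{theorem}\label{thm:fail}
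Suppose that $m\ge4$ and $n\ge6$, or that $m\ge6$ and $n\ge3$. Then there are a piecewise linear submodular generator $f$ and positive definite states $\rho_1,\dots,\rho_m\in\mathbb D_n$ with
\[
\hS_f(\rho)<S_f^\downarrow(\rho).
\]
In particular, $\hS_f$ is smaller at $\rho$ than at every commuting tuple with the same spectra.
\end{theorem}

Theorem \ref{thm:three} rests on the following statement, in which no matrices appear.

\begin{theorem}\label{thm:CT}
Let $\Phi:\R_+^N\to\R_+^n$ satisfy, for all $p,q\in\R_+^N$ and $t\ge0$,
\[
p\le q\Longrightarrow\Phi(p)\le\Phi(q),\qquad
\Phi(tp)=t\Phi(p),\qquad
\sum_j\Phi(p)(j)=\sum_\nu p(\nu).
\]
Then, for every submodular generator $f$ of three variables and all $p_1,p_2,p_3\in\R_+^N$,
\[
S_f\bigl(\Phi(p_1),\Phi(p_2),\Phi(p_3)\bigr)\le S_f(p_1,p_2,p_3).
\]
\end{theorem}

This includes generators of fewer variables, since $f$ need not depend on all three. By Weyl's theorem, the hypotheses are satisfied by
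\begin{equation}\label{eq:Phi}
\Phi(p)=\ld\Bigl(\sum_\nu p(\nu)\gamma_\nu\Bigr),\qquad\gamma_1,\dots,\gamma_N\in\mathbb D_n.
\end{equation}

We record two consequences. The first identifies all minimizers when the submodularity is uniformly strict.

\begin{corollary}
Let $f$ be a generator of three variables such that $f_\varepsilon(x)=f(x)+\varepsilon\sum_{i<k}\sqrt{x_ix_k}$ is a submodular generator for some $\varepsilon>0$. If $\rho\in\mathbb D_n^3$ and $\hS_f(\rho)=S_f^\downarrow(\rho)<\infty$, then $\rho$ is aligned.
\end{corollary}

\begin{proof}
The function $(A,B)\mapsto\Tr A^{1/2}B^{1/2}$ is homogeneous and jointly concave \cite{Lieb}. Hence every reverse test of $\rho$ satisfies $\sum_\nu\sqrt{p_i(\nu)p_k(\nu)}\le\Tr\rho_i^{1/2}\rho_k^{1/2}$. Applying Theorem \ref{thm:CT} to $f_\varepsilon$ and the map \eqref{eq:Phi}, we obtain
\[
\hS_f(\rho)\ge S_f^\downarrow(\rho)+\varepsilon\sum_{i<k}\Bigl(\sum_j\sqrt{\ld_j(\rho_i)\ld_j(\rho_k)}-\Tr\rho_i^{1/2}\rho_k^{1/2}\Bigr).
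\]
Each bracket is nonnegative and vanishes only if the pair $(\rho_i,\rho_k)$ is aligned \cite{Th}. So the three states commute, and any two of their joint eigenvalue triples are comparable. A common eigenbasis can therefore be ordered as required.
\end{proof}

The second consequence gives generators of any number of variables that escape Theorem \ref{thm:fail}.

\begin{corollary}\label{cor:hidden}
Let $f$ be a generator of the form $f(x)=\min_{y\in\R_+^r}\sum_{\alpha=1}^kf_\alpha(x,y)$, where each $f_\alpha$ is a submodular generator of at most three of the coordinates of $(x,y)$. Then \eqref{eq:main} holds in every dimension.
\end{corollary}

\begin{proof}
Given a reverse test of $\rho$, let $(q_1(\nu),\dots,q_r(\nu))$ be a minimizing $y$ for $x=(p_1(\nu),\dots,p_m(\nu))$. Apply the map \eqref{eq:Phi} to each of the vectors $p_i$ and $q_l$. Theorem \ref{thm:CT} gives
\[
S_f^\downarrow(\rho)\le\sum_\alpha S_{f_\alpha}(\Phi p,\Phi q)\le\sum_\alpha S_{f_\alpha}(p,q)=S_f(p).\qedhere
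\]
\end{proof}

For example, Corollary \ref{cor:hidden} covers $\max_ix_i=\min_y\bigl[y+\sum_i(x_i-y)_+\bigr]$. It also covers the generator $\min_y\sum_iw_i\bigl[x_i\log(x_i/y)-x_i+y\bigr]$ of the mutual information with prior $w$.

\section{Proof of main results}\label{sec:proofs}

\subsection{Three states}
Fix an integer $K\ge1$ and a real function $g$ on $L=\{0,\dots,K\}^3$ that is submodular in the sense of \eqref{eq:sub}. Extend $g$ by zero to $\mathbb Z^3$ and write $\nabla_ig(\omega)=g(\omega)-g(\omega-e_i)$. On the larger cube $Q=\{0,\dots,K+1\}^3$ define the signed measure
\[
\mu(\omega)=-\tfrac12\nabla_1\nabla_2\nabla_3g(\omega).
\]
For $k\in L$ put
\begin{align*}
M_k&=\{\omega\in Q:\ \omega_i\le k_i\text{ for at least two indices }i\},\\
H&=\{\omega\in Q:\ \text{some coordinate is }0\text{ and some coordinate is }K+1\}.
\end{align*}
The set $H$ consists of six edges of the cube. A set $D\subseteq Q$ is a \emph{down-set} if it contains every point of $Q$ that lies below one of its points.

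\begin{claim}\label{cl:median}
We have $\mu(M_k)=g(k)$. Moreover, $\mu(D)\ge g(k)$ for every down-set $D\subseteq Q$ with $D\cap H=M_k\cap H$.
\end{claim}

\begin{proof}
By a line we mean a line of $Q$ parallel to a coordinate axis. Telescoping shows that every line has measure zero and that $\mu(\{\omega\le k\})=-g(k)/2$. If $b_i$ is the indicator of $\{\omega_i\le k_i\}$, then the indicator of $M_k$ is
\[
b_1b_2+b_1b_3+b_2b_3-2b_1b_2b_3.
\]
Each of the first three terms is the indicator of a union of parallel lines. Hence $\mu(M_k)=g(k)$.

Call a line \emph{inner} if its two fixed coordinates belong to $\{1,\dots,K\}$. On an inner line in the third direction,
\[
\sum_{\omega_3=0}^s\mu(\omega_1,\omega_2,\omega_3)=-\tfrac12\nabla_1\nabla_2g(\omega_1,\omega_2,s)\ge0.
\]
This follows from submodularity when $s\le K$, and the sum is zero when $s=K+1$. The same holds in the other directions. Thus initial segments of inner lines have nonnegative measure, and final segments have nonpositive measure.

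The complement of $M_k$ is the disjoint union of
\begin{align*}
R_1&=\{\omega_1\le k_1,\ \omega_2>k_2,\ \omega_3>k_3\},\\
R_2&=\{\omega_1>k_1,\ \omega_2\le k_2,\ \omega_3>k_3\},\\
R_3&=\{\omega_1>k_1,\ \omega_2>k_2\}.
\end{align*}
The set $D\cap R_i$ meets each line in direction $i$ in an initial segment. Suppose that this segment is nonempty. Its point with $\omega_i=0$ belongs to $D\setminus M_k$, and hence not to $H$. So the two fixed coordinates are at most $K$. They are at least $1$ by the definition of $R_i$, so the line is inner. It follows that $\mu(D\setminus M_k)\ge0$.

Likewise, $M_k$ is the disjoint union of the sets $R_i'$ obtained from $R_i$ by interchanging $\le$ and $>$. The set $R_i'\setminus D$ meets each line in direction $i$ in a final segment. If this segment is nonempty, its point with $\omega_i=K+1$ belongs to $M_k\setminus D$, and hence not to $H$. So the fixed coordinates are at least $1$, and they are at most $K$ by the definition of $R_i'$. It follows that $\mu(M_k\setminus D)\le0$. The two inequalities give $\mu(D)\ge\mu(M_k)$.
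\end{proof}

Now assume that $g(0)=0$. Fix numbers $0<t_1<\dots<t_K$ and let $\kappa(s)=\#\{l\in\{1,\dots,K\}:t_l\le s\}$. Applying $\kappa$ coordinatewise, define
\begin{equation}\label{eq:F}
F(x)=\int_0^\infty g\bigl(\kappa(x/\tau)\bigr)\,d\tau,\qquad x\in\R_+^3.
\end{equation}
The integrand is bounded and vanishes for large $\tau$.

\begin{claim}\label{cl:F}
If $\Phi$ is as in Theorem \ref{thm:CT}, then
\[
S_F\bigl(\Phi(p_1),\Phi(p_2),\Phi(p_3)\bigr)\le S_F(p_1,p_2,p_3).
\]
\end{claim}

\begin{proof}
We use the conventions $s/t_0=+\infty$ and $s/t_{K+1}=0$ for all $s\ge0$. For $\omega\in Q$ consider the median
\[
\phi_\omega(x)=\med\bigl(x_1/t_{\omega_1},\,x_2/t_{\omega_2},\,x_3/t_{\omega_3}\bigr).
\]
It is nonincreasing in $\omega$. For $\tau>0$ the conditions $\omega_i\le\kappa(x_i/\tau)$ and $\tau\le x_i/t_{\omega_i}$ are equivalent. Therefore
\begin{equation}\label{eq:level}
M_{\kappa(x/\tau)}=\{\omega\in Q:\tau\le\phi_\omega(x)\}.
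\end{equation}
The median is infinite exactly on the down-set $M_0$ of points with at least two zero coordinates, and $\mu(M_0)=g(0)=0$. The first part of Claim \ref{cl:median} now gives
\begin{equation}\label{eq:Fmed}
F(x)=\sum_{\omega\notin M_0}\mu(\omega)\phi_\omega(x).
\end{equation}

For $\omega\notin M_0$ define $p_\omega\in\R_+^N$ by $p_\omega(\nu)=\phi_\omega(p_1(\nu),p_2(\nu),p_3(\nu))$, and put $q_\omega=\Phi(p_\omega)$. Since $\Phi$ preserves order, $q_\omega$ is nonincreasing in $\omega$. Fix $j$ and let
\[
y=\bigl(\Phi(p_1)(j),\Phi(p_2)(j),\Phi(p_3)(j)\bigr).
\]
If $\omega\in H\setminus M_0$, then one argument of the median is $+\infty$ and another is $0$. So $\phi_\omega(x)$ is a fixed nonnegative multiple of the remaining coordinate of $x$. For these $\omega$, the homogeneity of $\Phi$ gives $q_\omega(j)=\phi_\omega(y)$.

By \eqref{eq:level}, the down-set
\[
D_\tau=M_0\cup\{\omega\notin M_0:\tau\le q_\omega(j)\}
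\]
therefore agrees with $M_{\kappa(y/\tau)}$ on $H$. The second part of Claim \ref{cl:median} yields
\[
F(y)\le\int_0^\infty\mu(D_\tau)\,d\tau=\sum_{\omega\notin M_0}\mu(\omega)q_\omega(j).
\]
Sum over $j$ and use $\sum_jq_\omega(j)=\sum_\nu p_\omega(\nu)$. By \eqref{eq:Fmed}, the right side becomes $S_F(p_1,p_2,p_3)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:CT}}]
Fix $R>1$ and apply Claim \ref{cl:F} with
\[
t_l=R^{l/K},\qquad g(k)=f\bigl(R^{k_1/K},R^{k_2/K},R^{k_3/K}\bigr)-f(\one).
\]
As $K\to\infty$, the function $R^{\kappa(s)/K}$ tends uniformly to $c_R(s)=\min(\max(s,1),R)$. The integrand in \eqref{eq:F} vanishes for $\tau>\max_ix_i$. Hence the inequality of Claim \ref{cl:F} passes to the pointwise limit
\[
F_R(x)=\int_0^{\max_ix_i}\bigl[f(c_R(x/\tau))-f(\one)\bigr]\,d\tau.
\]

Fix $x\in(0,\infty)^3$, put $a=\min_ix_i$ and $b=\max_ix_i$, and let $R>b/a$. We split the integral into three parts.
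\begin{itemize}
\item For $0<\tau<b/R$ we have $c_R(x/\tau)\in R\,[a/b,1]^3$, so the integrand is $O(R)$.
\item For $b/R\le\tau\le a$ we have $f(c_R(x/\tau))=f(x)/\tau$.
\item For $a<\tau\le b$ we have $c_R(x/\tau)\in[1,b/a]^3$, so the integrand is $O(1)$.
\end{itemize}
Thus $F_R(x)=f(x)\log R+O(1)$ as $R\to\infty$. This is also true for $x=0$.

Suppose first that all entries of $p_1,p_2,p_3$ are positive. Then $p_i\le Cp_k$ for some constant $C$ and all $i,k$, and so $\Phi(p_i)\le C\Phi(p_k)$. Each triple $(\Phi(p_i)(j))_{i=1}^3$ is therefore either zero or strictly positive. Dividing the inequality for $F_R$ by $\log R$ and letting $R\to\infty$ proves the theorem in this case.

In general, replace $p_i$ by $p_i+\varepsilon\one$. The vector $\Phi(p_i+\varepsilon\one)-\Phi(p_i)$ is nonnegative with sum $N\varepsilon$, so it tends to zero with $\varepsilon$. We conclude by using lower semicontinuity on the left and \eqref{eq:bdry} on the right.
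\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:three}}]
Let $f$ be submodular. For any reverse test of $\rho$, the map \eqref{eq:Phi} sends $p_i$ to $\ld(\rho_i)$. Theorem \ref{thm:CT} gives $S_f^\downarrow(\rho)\le S_f(p)$, which proves \eqref{eq:ineq}.

Conversely, assume \eqref{eq:ineq} for some $n\ge3$, and let $x,y\in(0,\infty)^m$. By homogeneity we may suppose that they are so small that $z=\one-x-y\ge x\vee y$. For the states $\rho_i=\diag(z_i,x_i,y_i,0,\dots,0)$, the inequality reads
\[
f(z)+f(x)+f(y)\ge f(z)+f(x\vee y)+f(x\wedge y).\qedhere
\]
\end{proof}

\subsection{Qubits}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:qubit}}]
Take a reverse test of $\rho$ with $S_f(p)<\infty$, and let $r_\nu\in\R^3$ be the Bloch vector of $\gamma_\nu$. Then $|r_\nu|\le1$, and the two eigenvalues of $\rho_i$ have sum $1$ and difference $|\sum_\nu p_i(\nu)r_\nu|$.

Let $u$ be uniformly distributed on the unit sphere of $\R^3$, so that $\mathbb E|r\cdot u|=|r|/2$ for every $r$. Define nonnegative random weights and vectors by
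\[
\alpha_\nu^\pm=2(\pm r_\nu\cdot u)_++\tfrac12(1-|r_\nu|),\qquad
y^\pm=\sum_\nu\alpha_\nu^\pm\bigl(p_1(\nu),\dots,p_m(\nu)\bigr).
\]
We have $\mathbb E(\alpha_\nu^++\alpha_\nu^-)=1$ and $\alpha_\nu^+-\alpha_\nu^-=2r_\nu\cdot u$. Consequently,
\[
\mathbb E(y_i^++y_i^-)=1,\qquad \mathbb E|y_i^+-y_i^-|=\Bigl|\sum_\nu p_i(\nu)r_\nu\Bigr|.
\]
This shows that $(\ld_1(\rho_i))_i=\mathbb E(y^+\vee y^-)$ and $(\ld_2(\rho_i))_i=\mathbb E(y^+\wedge y^-)$. Jensen's inequality, submodularity and subadditivity give, in this order,
\[
S_f^\downarrow(\rho)\le\mathbb E\bigl[f(y^+\vee y^-)+f(y^+\wedge y^-)\bigr]
\le\mathbb E\bigl[f(y^+)+f(y^-)\bigr]\le S_f(p).\qedhere
\]
\end{proof}

\subsection{The counterexamples}
We write subsets of $\{1,2,3,4\}$ as words. Put $g(\emptyset)=g(1234)=0$, $g(34)=2$, and $g(S)=1$ for all other $S$. If $S$ and $T$ are incomparable, then
\[
g(S\cup T)+g(S\cap T)\le2\le g(S)+g(T),
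\]
so $g$ is submodular. The function $g(S)+|S|$ is the V\'amos polymatroid, and $g$ violates Ingleton's inequality
\[
g(1)+g(2)+g(34)+g(123)+g(124)\le g(12)+g(13)+g(23)+g(14)+g(24).
\]
Its Lov\'asz extension is
\[
v(x)=\max_ix_i-\min_ix_i+\bigl(\min(x_3,x_4)-\max(x_1,x_2)\bigr)_+.
\]
Let $\mathcal L$ consist of the linear forms $x_i-x_k$ and $x_3+x_4-x_1-x_2$. Each $\ell\in\mathcal L$ satisfies $\ell\le v$ and $\ell(\one)=0$.

A \emph{system} $(T;C)=(T_1,\dots,T_4;C)$ is a list of quadratic forms on $\R^5$ with $T_i\ge0$. For $u=(u_1,\dots,u_n)\in(\R^5)^n$, let $T_i[u]\in\mathbb P_n$ be the Gram matrix of these vectors for the symmetric bilinear form associated with $T_i$. We call the system \emph{$n$-admissible} if
\begin{equation}\label{eq:adm}
S_v^\downarrow\bigl(B+T_1[u],\dots,B+T_4[u]\bigr)\le\sum_{k=1}^nC(u_k)
\end{equation}
for all $u\in(\R^5)^n$ and all $B\in\mathbb P_n$. The next claim lowers the dimension by sending one eigenvalue to infinity.

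\begin{claim}\label{cl:pivot}
Let $(T;C)$ be $n$-admissible, with $n\ge2$. Let $\beta\ge0$, $\ell\in\mathcal L$ and $w\in\R^5$, and suppose that $C(w)=\ell(T(w))$. Then the system
\[
T_i'(\xi)=\inf_{t\in\R}\bigl[T_i(\xi+tw)+\beta t^2\bigr],\qquad C'=C-\ell(T)+\ell(T')
\]
is $(n-1)$-admissible.
\end{claim}

\begin{proof}
It suffices to treat $\beta>0$, since \eqref{eq:adm} is preserved in the limit $\beta\downarrow0$. Given $u=(u_1,\dots,u_{n-1})$ and $B\in\mathbb P_{n-1}$, apply \eqref{eq:adm} to the vectors $Rw,u_1,\dots,u_{n-1}$ and the matrix $\beta R^2\oplus B$. The four matrices on the left are
\[
A_i=\begin{pmatrix}R^2\alpha_i&Rh_i^*\\Rh_i&G_i\end{pmatrix},\qquad
\alpha_i=\beta+T_i(w),\quad h_i=\bigl(T_i(w,u_k)\bigr)_k,\quad G_i=B+T_i[u].
\]
Their Schur complements are $G_i'=G_i-h_ih_i^*/\alpha_i=B+T_i'[u]$.

Block inversion gives $(A_i+I)^{-1}\to0\oplus(G_i'+I)^{-1}$ as $R\to\infty$. Hence the $n-1$ smallest eigenvalues of $A_i$ converge to the eigenvalues of $G_i'$. Comparing traces, we find
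\[
\ld_1(A_i)=R^2\alpha_i+\sum_k(T_i-T_i')(u_k)+o(1).
\]
Use $v\ge\ell$ for the vector of largest eigenvalues, and note that $\ell(\alpha)=\ell(T(w))=C(w)$. Then \eqref{eq:adm} gives
\[
R^2C(w)+\sum_k\ell\bigl((T-T')(u_k)\bigr)+S_v^\downarrow(G')+o(1)\le R^2C(w)+\sum_kC(u_k).
\]
Cancel $R^2C(w)$ and let $R\to\infty$.
\end{proof}

\begin{claim}\label{cl:four}
There is $A\in\mathbb P_6^4$ with $\hS_v(A)<S_v^\downarrow(A)$.
\end{claim}

\begin{proof}
Suppose not. Associate the coordinates $a,b,c,d,e$ of $\R^5$ with the sets $12,13,23,14,24$, respectively, and consider the system
\begin{gather*}
T_1=a^2+b^2+d^2,\quad T_2=a^2+c^2+e^2,\quad T_3=b^2+c^2,\quad T_4=d^2+e^2,\\
C=a^2+b^2+c^2+d^2+e^2.
\end{gather*}
It is $6$-admissible. Indeed, apply \eqref{eq:cover} with $Y_{1234}=B$ and with $Y_{12},Y_{13},Y_{23},Y_{14},Y_{24}$ the Gram matrices of the forms $a^2,b^2,c^2,d^2,e^2$. We now use Claim \ref{cl:pivot} five times, dropping the primes after each step.

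\smallskip
\emph{Step 1.} Take $\ell=x_1-x_4$, $\beta=1$ and $w=(1,1,0,0,0)$. Then $C(w)=\ell(T(w))=2$, and we obtain
\begin{gather*}
T_1=\tfrac23(a-\tfrac b2)^2+\tfrac12b^2+d^2,\qquad T_2=\tfrac12a^2+c^2+e^2,\\
T_3=\tfrac12b^2+c^2,\qquad T_4=d^2+e^2,\qquad C=T_1+c^2+e^2.
\end{gather*}

\emph{Step 2.} Take $\ell=x_3-x_4$, $\beta=0$ and $w=(1,2,1,0,0)$. Then $C(w)=\ell(T(w))=3$. In terms of $r=\sqrt{2/3}\,(a-b/2)$ and $y=\sqrt{2/3}\,(b/2-c)$, we obtain
\begin{gather*}
T_1=r^2+d^2,\qquad T_2=\tfrac12(r+y)^2+e^2,\\
T_3=y^2,\qquad T_4=d^2+e^2,\qquad C=r^2+y^2+d^2+e^2.
\end{gather*}

\emph{Step 3.} Take $\ell=x_1-x_3$, $\beta=1$ and a vector $w$ with $(r,y,d,e)=(1,0,1,0)$. Then $C(w)=\ell(T(w))=2$, and we obtain
\begin{gather*}
T_1=\tfrac23(r-\tfrac d2)^2+\tfrac12d^2,\qquad T_2=\tfrac13(r+y)^2+e^2,\\
T_3=y^2,\qquad T_4=\tfrac12d^2+e^2,\qquad C=T_1+y^2+e^2.
\end{gather*}

\emph{Step 4.} Take $\ell=x_4-x_3$, $\beta=0$ and a vector $w$ with $(r,y,d,e)=(1,0,2,1)$. Then $C(w)=\ell(T(w))=3$. In terms of $z=r-d/2$ and $s=d/2-e$, we obtain
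\begin{gather*}
T_1=\tfrac23z^2,\qquad T_2=\tfrac14(y+z+s)^2,\\
T_3=y^2,\qquad T_4=\tfrac23s^2,\qquad C=T_1+T_3+T_4.
\end{gather*}

\emph{Step 5.} Take $\ell=x_3+x_4-x_1-x_2$, $\beta=0$ and a vector $w$ with $(y,z,s)=(1,0,-1)$. Then $C(w)=\ell(T(w))=5/3$, and we obtain
\[
T_1=\tfrac23z^2,\qquad T_2=\tfrac14(y+z+s)^2,\qquad T_3=T_4=0,\qquad C=\tfrac23z^2.
\]

The last system is $1$-admissible. At a vector with $(y,z,s)=(2,0,0)$, and with $B=0$, this says that $1=v(0,1,0,0)\le0$, a contradiction.
\end{proof}

For the second example, label the edges of $K_4$ by $E=\{1,\dots,6\}$ so that its triangles are $134$, $235$, $156$ and $246$. Let $g$ now be the rank function of its cycle matroid. Thus $g=2$ on these four triples, and $g(S)=\min(|S|,3)$ otherwise. Like every matroid rank function, $g$ is submodular.

Let $P_1,P_2,P_3$ be the orthogonal projections of $\mathbb C^3$ onto the lines spanned by $e_1$, $e_2$ and $e_1+e_2+e_3$, respectively. Put
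\[
A_i=2I+3P_i\quad(i=1,2,3),\qquad A_4=A_5=A_6=3I.
\]

\begin{claim}\label{cl:six}
For these matrices, $\hS_{f_g}(A)<33=S_{f_g}^\downarrow(A)$.
\end{claim}

\begin{proof}
Since $g(123)=g(456)=g(E)=3$,
\[
S_{f_g}^\downarrow(A)=f_g(5,5,5,3,3,3)+2f_g(2,2,2,3,3,3)=15+18=33.
\]
Consider the semidefinite program of minimizing $\sum_Sg(S)\Tr Y_S$ subject to $Y_S\ge0$ and $\sum_{S\ni i}Y_S=A_i$, where $S$ ranges over the nonempty subsets of $E$. A feasible point of value $33$ is given by
\[
Y_E=P_1+P_2+P_3,\qquad Y_{E\setminus\{i\}}=I-P_i,\qquad Y_{\{i\}}=2P_i\qquad(i=1,2,3),
\]
with all other $Y_S$ zero. By \eqref{eq:cover}, it suffices to prove that this point is not optimal.

Suppose that it is. The program is strictly feasible because the $A_i$ are positive definite. Semidefinite duality and complementary slackness then give Hermitian matrices $Z_1,\dots,Z_6$ such that, with $Z(S)=\sum_{i\in S}Z_i$,
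\[
Z(S)\le g(S)I,\qquad\bigl(g(S)I-Z(S)\bigr)Y_S=0\qquad\text{for all }S.
\]
Since $Y_E$ is invertible, $Z(E)=3I$. The constraints for $\{i\}$ and $E\setminus\{i\}$ give $0\le Z_i\le I$ for every $i$. For $i\le3$ the corresponding equations give $Z_iP_i=P_i$ and $Z_i(I-P_i)=0$, so $Z_i=P_i$.

Put $X=Z_4+P_3-I$. The triangle $134$ gives $X\le I-P_1$. The triangle $156$, together with $Z(E)=3I$, gives $X\ge-P_2$. Also $X\le P_3$, because $Z_4\le I$. Thus
\[
0\le X+P_2\le I-P_1+P_2,\qquad X+P_2\le P_2+P_3.
\]
The two upper bounds annihilate $e_1$ and $e_1-e_3$, respectively. Hence $Xe_1=Xe_3=0$, and $Z_4=I-P_3+tP_2$ for some real $t$. Testing $Z_4\ge0$ on $e_1+e_2+e_3$ and $Z_4\le I$ on $e_1-e_2$ shows that $t=0$.

Interchanging $1$ with $2$ and $4$ with $5$ gives $Z_5=I-P_3$ as well. Therefore
\[
Z_6=3I-Z(12345)=I-P_1-P_2+P_3.
\]
Its third diagonal entry is $4/3$, which contradicts $Z_6\le I$.
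\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fail}}]
Start from the generator $f_0$ and the matrices $A_1,\dots,A_{m_0}$ of Claim \ref{cl:four} or Claim \ref{cl:six}, where $m_0=4$ or $6$. Pad the matrices with zeros to size $n$, and add $\varepsilon I$ to each of them. This increases $\hS_{f_0}$ by at most $n\varepsilon f_0(\one)$, as one sees by adjoining the state $I/n$ to a reverse test. Since $S_{f_0}^\downarrow$ is continuous, the strict inequality persists for small $\varepsilon>0$.

Put $c_i=\Tr A_i$, $\rho_i=A_i/c_i$, and
\[
f(x_1,\dots,x_m)=f_0(c_1x_1,\dots,c_{m_0}x_{m_0}).
\]
This is a piecewise linear submodular generator. For $i>m_0$ take $\rho_i=I/n$. A reverse test can produce these additional states at no cost, by using one new point at which $p_1,\dots,p_{m_0}$ vanish. Hence
\[
\hS_f(\rho)\le\hS_{f_0}(A)<S_{f_0}^\downarrow(A)=S_f^\downarrow(\rho).
\]
The last assertion of the theorem holds because commuting tuples satisfy the inequality in \eqref{eq:ineq}.
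\end{proof}

\section{Conclusion}\label{sec:concl}

The minimum formula of Nguyen, Nguyen and Le \cite{NNL} is part of a quantum form of Lorentz's inequality. For all submodular generators, this inequality holds in every dimension if and only if $m\le3$, and for every number of states if and only if $n\le2$. Operator convexity plays no part in it. From four states on, the reduction to commuting minimizers is false in general, although the classical rearrangement step remains valid. We have not decided the cases $m\in\{4,5\}$, $n\in\{3,4,5\}$. Nor have we characterized the individual generators of four or more variables that satisfy \eqref{eq:main}; Corollary \ref{cor:hidden} gives a sufficient condition.

Two qubit examples show why Theorem \ref{thm:three} concerns the maximal divergence and its minimum. First, the formula fails for the measured divergence, which is the supremum of $S_f$ over the outcome distributions of all measurements. Take $f(x)=|x_1-x_3|+|x_2-x_3|$ and the states with Bloch vectors $e_1$, $e_2$ and $0$. Then $S_f^\downarrow=2$. On the other hand, a measurement with effects $t_k(I+r_k\cdot\vec\sigma)$, where $\sum_kt_k=1$ and $|r_k|\le1$, gives the value $\sum_kt_k(|r_{k,1}|+|r_{k,2}|)\le\sqrt2$.

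Second, the maximum over three orbits need not be attained at commuting states. Take $f(x)=\max_ix_i$ and three pure qubit states. If they are distinct, the vectors $p_i$ in any reverse test have disjoint supports, so $\hS_f=3$. If they commute, two of them coincide, and $\hS_f\le2$.

\end{document}
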